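\documentclass{IEEEtran}
\usepackage{amsmath,amsthm,amsfonts}
\usepackage{algorithm}
\newtheorem{lemma}{Lemma}
\newtheorem{theorem}{Theorem}

\begin{document}

\title{When Can Queue Lengths Serve as Dual Variables in Overlay Routing?}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Dual routing algorithms attach a price to every link, and the price is often implemented as a function of the link's queue length. The Optimal Overlay Routing Policy (OORP) of Rai, Singh and Modiano does this to route over a legacy underlay. We study when the substitution is sound for traffic that moves hop by hop. Fix a FIFO underlay and link price functions that are regularly varying and comparable in growth, such as weighted powers and logarithms. We prove that these prices, together with a suitable price at the overlay nodes, are throughput optimal for every overlay and every constant background load if and only if each link's price function is asymptotically negligible compared with those upstream of it. Such prices exist exactly when the underlay is feed-forward. Sufficiency holds for all work-conserving disciplines and tolerates bounded reporting delays.

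In particular, OORP is not throughput optimal. From a suitable initial state it can be unstable at arbitrarily small load, even on an acyclic underlay. We also give one FIFO network that defeats every strictly monotone tunnel weight computed without link identities. On arbitrary topologies, optimality is recovered if links give priority by hop count and report one backlog per priority level.
\end{abstract}

\section{Introduction}

Backpressure routing \cite{te} is throughput optimal, but every node has to run it. The overlay architecture of \cite{jones} asks this of only a few nodes, which exchange traffic through tunnels across a legacy underlay. An optimal policy for tunnels that do not overlap appears in \cite{paschos}. For general tunnels, Rai, Singh and Modiano \cite{rsm} derived OORP by dual subgradient descent. Legacy routers cannot maintain dual variables, so OORP replaces them by the physical queue lengths.

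This replacement has a long history in congestion control \cite{low,lin}. It is exact if the traffic of a source reaches all links of its path at once, because the dual update is then the queue recursion. The authors of \cite{rsm} pointed out that real traffic does not behave this way, and argued that the replacement is valid nevertheless. Whether a network's own queues can do the work of its dual variables is the question we take up.

Other optimal policies avoid the question by keeping additional state or by controlling the interior of the network. Universal Max-Weight \cite{umw} routes on virtual queues and forwards by hop count. Tracking-MaxWeight \cite{liang} also keeps virtual queues, and observes the actions of uncontrollable nodes. Ji, Joo and Shroff \cite{ji} schedule fixed routes with shadow queues, using hop-count priority in general and FIFO when flows form no loops. Xie and Jin \cite{xie} discount downstream queues in a route cost, and also control sequencing inside the network. On the negative side, stale queue information is known to cause herding \cite{mitz}. Traffic that is rerouted at every node onto a currently shortest path can circulate forever when there are several sinks \cite{graf}. None of these results determines which functions of the physical queues are valid prices.

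We determine this for FIFO underlays and regularly varying prices of comparable growth. Call the prices \emph{graded} if $f_{e'}=o(f_e)$ whenever some route passes from link $e$ to link $e'$. Our main result, Theorem~\ref{thm:main}, is that the prices are valid for all overlays and constant background loads if and only if they are graded. Thus queue lengths, queueing delays and all other linear prices fail as soon as a route has two links. If the routes create a cyclic dependency among links, then every choice of prices in the class fails.

The obstruction is that a queue which stores a price also delays the routing decisions waiting in it. These decisions collect into long runs. The runs create large queues at downstream links that have spare capacity, and those queues turn away useful traffic. The main difficulty is to exclude fast, harmless switching between routes. We do so by counting sign changes, an idea from the theory of delay equations \cite{mp,ffs}. This gives a converse that holds for every arrival sequence of sufficiently high rate. For sufficiency we use a standard drift argument \cite{neely}, applied to each queue together with the traffic already committed to it, much as in multi-echelon inventory theory \cite{clark}.

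Section II gives the model. Section III recalls OORP and shows that it can be unstable at arbitrarily small load. Section IV proves that graded prices suffice, and Section V proves that they are necessary. Section VI treats weights that need not be additive or regularly varying.

\section{Model}

Time is slotted and traffic is divisible.

\subsection{Underlay}

The underlay is a finite directed multigraph with link capacities $c_e>0$ and a fixed set of \emph{routes}. Each route is a path, and every subpath of a route is a route. A pair $(e,e')$ of consecutive links on a route is a \emph{turn}. The underlay is \emph{feed-forward} if the directed graph with the links as vertices and the turns as arcs is acyclic. This is the dependency graph of \cite{dally}. Trees and meshes with dimension-order routing are feed-forward. A ring of five or more nodes with shortest-path routing is not.

Links are work-conserving. If $a_e(t)$ is offered to link $e$ in slot $t$, its backlog evolves as
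\begin{equation}\label{eq:link}
q_e(t+1)=[q_e(t)+a_e(t)-c_e]^+ .
\end{equation}
Traffic served in slot $t$ is offered to the next link of its route in slot $t+1$. A FIFO link serves traffic in the order offered, with any order inside a slot. Routes may carry uncontrolled background flows of constant rate, whose total on each link is less than its capacity.

\subsection{Overlay}

An overlay node sends through \emph{ports}, and port $a$ has capacity $c_a>0$. A \emph{tunnel} consists of a port, a route and an end node. A direct overlay link is a tunnel with an empty route. As in the linear program of \cite{rsm}, the set of tunnels is part of the input. A node may be reachable from one port by two routes, as happens when it has two underlay addresses.

Traffic sent in slot $t$ is offered to the first link of the route in that slot. It reaches the end node one slot after its last service, or in slot $t+1$ if the route is empty.

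Each commodity $k$ has a source and a destination, where it leaves the network. It is sent only to nodes from which its destination can be reached. Its backlog at any other node $i$ obeys
\begin{equation}\label{eq:node}
Q_i^k(t+1)=[Q_i^k(t)+A_i^k(t)+R_i^k(t)-\mu_i^k(t)]^+ .
\end{equation}
Here $A$ denotes external arrivals, $R$ the traffic received from tunnels, and $\mu$ the total requested by the ports of $i$. If the requests exceed the available traffic, they are scaled down by a common factor.

\subsection{Throughput region}

An \emph{instance} on an underlay consists of a finite overlay, its commodities and the background flows. Its throughput region $\Lambda$ is the set of rate vectors that can be carried by a multicommodity flow on the tunnels, within the port capacities and the link capacities left by the background. A vector $\lambda$ is \emph{admissible} if $(1+\epsilon)\lambda\in\Lambda$ for some $\epsilon>0$.

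Unless stated otherwise, arrivals are i.i.d.\ over slots, with mean $\lambda$ and finite moments of all orders. No decision depends on future arrivals. Let $M(t)$ be the total traffic in the network. The network is \emph{stable} if
\[
\lim_{b\to\infty}\limsup_{T\to\infty}\frac1T\sum_{t<T}\Pr[M(t)>b]=0,
\]
and \emph{strongly stable} if the time averages of $\mathbb E M(t)$ are bounded.

\section{Background}

A \emph{price function} is a continuous, strictly increasing, unbounded function on $[0,\infty)$ that vanishes at $0$. Given link prices $f_e$ and a node price $g$, the weight of commodity $k$ on a tunnel $l$ from $i$ to $i'$ is
\begin{equation}\label{eq:weight}
W_l^k(t)=g(Q_i^k(t))-\sum_{e\in l}f_e(q_e(t))-g(Q_{i'}^k(t)).
\end{equation}

\begin{algorithm}[h]
\caption{Price policy}\label{alg}
In every slot $t$, each port $a$ does the following.
\begin{enumerate}
\item Among its tunnels $l$ and the commodities $k$, find a pair that maximizes $W_l^k(t)$.
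\item If the maximum is positive, request $c_a$ units of that commodity for that tunnel. Otherwise request nothing.
\end{enumerate}
\end{algorithm}

OORP with physical queues is Algorithm~\ref{alg} with $f_e(z)=g(z)=z$. Its analysis in \cite[Theorem 2]{rsm} represents the traffic offered to a link as the traffic injected in the same slot, multiplied by a factor in $[0,1]$. A draining upstream queue violates this, since it delivers traffic in slots in which nothing is injected. The following example shows that the resulting loss is not bounded by any constant factor.

\begin{theorem}\label{thm:small}
For every $n\ge4$ there are an instance on an acyclic FIFO underlay, with routes of at most $n+1$ links, and an initial state with the following properties. The throughput region allows every commodity the rate $3(n-1)/4$ simultaneously. Yet if every commodity receives $2$ packets per slot, and one price function is used at all links and nodes, then $M(t)$ grows linearly under Algorithm~\ref{alg}.
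\end{theorem}

\begin{proof}
Let $h=8000n$. For $1\le j\le n$, join underlay nodes $j-1$ and $j$ by two parallel links $x_j,y_j$ of capacity
\[
c_j=7h/8-1000(j-1)>3h/4 .
\]
We call $(x_1,\dots,x_n)$ and $(y_1,\dots,y_n)$ the two \emph{rails}. There are also $h$ links $u_1,\dots,u_h$ of capacity $1$ that end at node $0$.

The overlay has $h$ sources and a common destination, at which all tunnels end. Source $i$ has a main port of capacity $5$ with two tunnels, each consisting of $u_i$ followed by a rail. For each $j<n$ it also has a port of capacity $1$ with the short tunnel $(x_j,y_{j+1})$. Every source can send at rate $3/4$ on every short tunnel, which proves the first claim.

Suppose that each $u_i$ serves $\ell$ packets for an empty rail in $\ell$ consecutive slots starting at $\tau$, and that nothing else enters this rail. Put $c_0=h$. From slot $\tau+j$ on, link $j$ of the rail receives at rate $c_{j-1}$ and serves at rate $c_j$ until the traffic runs out. Its backlog at time $\tau+j+s$ is therefore
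\[
\min(c_{j-1}s,h\ell)-\min(c_js,h\ell).
\]
For $0\le s\le9\ell/8$ we have $c_js\le63h\ell/64$, so this backlog is at least
\begin{equation}\label{eq:rail}
\min(1000s,\,500\ell).
\end{equation}
The rail is empty again by time $\tau+4\ell/3+n+1$.

Write $t'=\lceil1.01t\rceil$ and fix an integer $t_0\ge200n$. At time $t_0$, place $t_0$ packets for rail $x$ in each $u_i$ and leave everything else empty. Let the ports send nothing before slot $t_0'$, and take the state at time $t_0'$ as the initial state. All sources will behave identically, so let $Q$ be the backlog of a source and $q$ that of its link $u_i$. We always have $Q(t)\le2.1t$. As long as $u_i$ has not idled,
\begin{equation}\label{eq:mass}
|Q(t)+q(t)-t|\le t/1000 .
\end{equation}

We construct times $t_0<t_1<\cdots$ and prove the following by induction on $r$. For each source, the traffic placed in the underlay before slot $t_r'$ consists of blocks $0,\dots,r$ on main tunnels, using the two rails alternately. Block $p$ has $\ell_p=t_{p+1}-t_p$ packets, is served by $u_i$ during $[t_p,t_{p+1})$, and finds its rail empty. Moreover,
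\[
t_p/3\le\ell_p\le1.1t_p .
\]
This holds for $r=0$ with $\ell_0=t_0$. Assume it for $r$.

\emph{The rail of block $r$ is closed during $[t_r',t_{r+1}')$.} For $t$ in this interval, $s=t-t_r-j$ lies between $t_r/200$ and $1.04\ell_r$. If no further traffic has been sent toward the rail, \eqref{eq:rail} shows that each of its links holds at least $5t_r$. On the other hand,
\[
Q(t)\le2.1\cdot1.01\cdot2.1\,t_r<5t_r .
\]
Every tunnel that meets the rail thus has negative weight. By induction on $t$, none of them is used in the interval. This includes all short tunnels. Define block $r+1$ to be the traffic sent in the interval. All of it is for the other rail.

\emph{The other rail is empty during $I=[0.9t_{r+1},t_{r+1}]$.} By FIFO, block $r+1$ waits in $u_i$ until $t_{r+1}$. If $r\ge1$, then $\ell_{r-1}\le11t_r/21$, so block $r-1$ has left by time
\[
t_r+\ell_{r-1}/3+n+1\le1.2t_r\le0.9t_{r+1}.
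\]

\emph{Block $r+1$ has the required size.} During $I$ the main port sends whenever $Q>q$. If $q(t)\ge Q(t)$ for some $t\in I$, then \eqref{eq:mass} gives $q(t)\ge0.449t_{r+1}$, and hence $q(t_{r+1})\ge0.349t_{r+1}$. Otherwise $q$ grows by $4$ in every slot of $I$, and $q(t_{r+1})\ge0.4t_{r+1}-4$. In both cases $q(t_{r+1})\ge t_{r+1}/3$. Thus $u_i$ stays busy beyond $t_{r+1}'$ and serves the block without interruption. By \eqref{eq:mass},
\[
t_{r+1}/3\le\ell_{r+1}=t_{r+1}'-t_{r+1}+q(t_{r+1}')\le1.1t_{r+1}.
\]
This completes the induction. Hence \eqref{eq:mass} holds forever, and $M(t)\ge0.999ht$.
\end{proof}

The service order matters only at the links $u_i$, where FIFO agrees with longest-in-system. The example therefore applies to that discipline, which is universally stable \cite{andrews} as \cite{rsm} requires. The slack in \eqref{eq:mass} also allows all sources to receive a common i.i.d.\ integer sequence of mean $2$. By the strong law of large numbers, the conclusion then holds with probability tending to $1$ as $t_0\to\infty$.

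\section{Graded Prices}

In the example, the traffic waiting upstream of a link is enough to change that link's price completely. We prevent this by making downstream prices less sensitive.

A price function $f$ is \emph{regularly varying} if there is a finite $\alpha\ge0$ such that $f(az)/f(z)\to a^\alpha$ as $z\to\infty$, for all $a>0$. A family $(f_e)$ is \emph{regular} if its members are regularly varying and every ratio $f_{e'}/f_e$ has a limit in $[0,\infty]$. Price functions of the form $wz^\alpha\log^\beta(1+z)$ always form a regular family. The family is \emph{graded} if
\[
\lim_{z\to\infty}\frac{f_{e'}(z)}{f_e(z)}=0\quad\text{for every turn }(e,e').
\]

In a feed-forward underlay, the links can be given levels $1,\dots,D$ that increase along every turn. Giving the links of level $p$ the price
\begin{equation}\label{eq:phi}
\phi_p(z)=z^{2-(p-1)/D}
\end{equation}
yields a graded regular family, to be used with $g(z)=z$.

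On other underlays, one can assign levels to the traffic instead. Let $D$ bound the length of a route. Under nearest-to-source forwarding, the level of traffic at a link is the position of that link on its route. Under furthest-to-go forwarding, it is $D$ minus the number of links that follow. Both disciplines serve lower levels first. Let $q_{e,p}$ be the backlog of level at most $p$ at link $e$. The \emph{hop-graded} policy uses $g(z)=z$. For a tunnel that has level $p$ at $e$, it replaces $f_e(q_e)$ in \eqref{eq:weight} by $\sum_{p'=p}^D\phi_{p'}(q_{e,p'})$.

\begin{theorem}\label{thm:suff}
Suppose that one of the following holds.
\begin{enumerate}
\item[(a)] The link prices are graded and regularly varying, and $g$ is regularly varying with $g=o(f_e)$ for all $e$. The links use any work-conserving discipline.
\item[(b)] The underlay is arbitrary, forwarding is nearest-to-source or furthest-to-go, and the hop-graded policy is used.
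\end{enumerate}
Then Algorithm~\ref{alg} is stable for every instance, admissible rate vector and initial state. It is strongly stable if $g(z)\ge z$. The same holds if the weights use backlog readings that are at most $\mathcal T$ slots old, for any fixed $\mathcal T$.
\end{theorem}

\begin{proof}
See the Appendix.
\end{proof}

The last sentence of the theorem covers the periodic priority probes of \cite{rsm}. The Appendix also treats rate control.

\section{Necessity of Grading}

We now show that one ungraded turn after a FIFO link loses throughput. Unlike Theorem~\ref{thm:small}, the argument starts from an empty network and places no regularity condition on the arrivals.

\subsection{Runs at a FIFO link}

Let $u$ be an initially empty FIFO link of capacity $c$. In each slot it is offered at most one \emph{batch}, which is a positive amount of traffic of a single type, X or Y. A slot is \emph{X-pure} if $u$ serves $c$ units in it, all of type X. Y-pure slots are defined likewise. Assume that some real sequence $\Delta(t)$ satisfies the following.
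\begin{enumerate}
\item[(H1)] An X-batch is offered in slot $t$ only if $\Delta(t)\le0$, and a Y-batch only if $\Delta(t)\ge0$.
\item[(H2)] If slot $t$ is X-pure, then $\Delta(t+2)>\Delta(t+1)$. If it is Y-pure, then $\Delta(t+2)<\Delta(t+1)$.
\end{enumerate}
Group the batches into consecutively numbered \emph{runs}. A batch offered in slot $t$ starts a new run if $q_u(t)=0$ or if its type differs from that of the previous batch.

\begin{lemma}\label{lem:three}
If $u$ serves traffic of run $i$ in slot $t-1$, then its backlog at time $t$ belongs to runs $i$, $i+1$ and $i+2$.
\end{lemma}

\begin{proof}
Assume $q_u(t)>0$, and let $\tau<t$ be the last time with $q_u(\tau)=0$. The link serves $c$ units in every slot of $[\tau,t-1]$. Let $\tau=t_1<\dots<t_n$ be the slots of this interval in which runs start. These runs alternate in type. The claim is immediate if $n\le3$.

Let $2\le p\le n-1$, and suppose that the batch in slot $t_p$ has type X. By (H1), $\Delta(t_p)\le0\le\Delta(t_{p+1})$. Hence there is a slot $s_p$ with
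\[
t_p\le s_p+1<t_{p+1},\qquad \Delta(s_p+2)\ge\Delta(s_p+1).
\]
By (H2) this slot is not Y-pure. It lies in $[\tau,t-3]$, so $c$ units are served in it, and some of them have type X. The same argument applies with the types exchanged.

The slots $s_2<\dots<s_{n-1}$ therefore serve traffic of alternating types. By FIFO, this traffic comes from $n-2$ different runs among the $n$. So anything served in the later slot $t-1$ belongs to one of the last three runs. Runs before $i$ have already left, and the claim follows.
\end{proof}

Consequently, most traffic lies in runs that are comparable to the whole backlog of $u$. The next lemma makes this quantitative.

\begin{lemma}\label{lem:burst}
Fix $\xi,\beta>0$ and $\ell_*\ge12c$. Let $q_x$ be a nonnegative sequence with $q_x(t+2)\ge q_x(t+1)+\beta c$ whenever slot $t$ is X-pure. Suppose that, along a sequence of horizons $T\to\infty$,
\begin{itemize}
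\item $q_u(T)=o(T)$;
\item at least $\xi cT-o(T)$ units of type X are offered before $T$;
\item at most $\xi cT/(4\ell_*)+o(T)$ batches are offered before $T$.
\end{itemize}
Then for at least $\xi T/4-o(T)$ times $t<T$, slot $t-2$ is X-pure and
\begin{equation}\label{eq:burst}
q_x(t)\ge\frac\beta4\max\Big\{\ell_*,\ \frac{\xi\,q_u(t)}{12}\Big\}.
\end{equation}
\end{lemma}

\begin{proof}
Let $\ell_i$ be the amount of run $i$ offered before $T$, so that $\sum_i\ell_i\le cT+o(T)$. Discard the runs with $\ell_i<\ell_*$. Also discard those with
\[
\ell_i<\frac{\xi}{12}(\ell_i+\ell_{i+1}+\ell_{i+2}).
\]
Each of the two groups has total size at most $\xi cT/4+o(T)$. The remaining X-runs therefore have total size at least $\xi cT/2-o(T)$.

Let $i$ be a remaining X-run whose service begins in slot $s$. By the definition of a run, the link does not empty between two of its batches. Hence the slots $s+1,\dots,s+\lfloor\ell_i/c\rfloor-1$ are X-pure and serve run $i$. Consider the times $t=s+j+2$, where $j$ is an integer with
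\[
\ell_i/(4c)\le j\le\ell_i/c-2 .
\]
There are at least $3\ell_i/(4c)-3\ge\ell_i/(2c)$ of them. At each one, $q_x(t)\ge\beta cj\ge\beta\ell_i/4$. Slot $t-1$ serves only run $i$. So if $t<T$, Lemma~\ref{lem:three} gives
\[
q_u(t)\le\ell_i+\ell_{i+1}+\ell_{i+2}\le12\ell_i/\xi ,
\]
and \eqref{eq:burst} follows.

Different runs give different times, so there are at least $\xi T/4-o(T)$ times in all. At each of them, slot $t-1$ serves $c$ units that were offered before $T$. Thus at most $1+q_u(T)/c=o(T)$ of them have $t\ge T$.
\end{proof}

\subsection{An ungraded turn}

\begin{theorem}\label{thm:nec}
Let $(u,x)$ be a turn such that $u$ is FIFO, $f_u$ is regularly varying, and $\liminf_{z\to\infty}f_x(z)/f_u(z)>0$. There are a single-commodity instance that uses only these two underlay links, with throughput region $[0,\lambda^*]$, and a number $\delta\in(0,\lambda^*)$ with the following property. For every node price, every tie-breaking rule and every arrival sequence of long-run rate at least $\lambda^*-\delta$, Algorithm~\ref{alg} started from the empty network has
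\[
\liminf_{T\to\infty}M(T)/T>0 .
\]
No background flow is needed if $c_x\le2c_u/3$.
\end{theorem}

\begin{proof}
Put $c=c_u$, $\tilde c=\min(c_x,2c/3)$ and $\xi=\tilde c/(4c)$. By the hypotheses on the prices, there are an integer $m\ge2$ and a number $\ell_*\ge12c$ such that
\begin{equation}\label{eq:m}
f_u(144z/\xi)\le(m-1)f_x(z)\quad\text{for all }z\ge\ell_*/12 .
\end{equation}
Define
\[
\sigma=\frac{\tilde c}{2m},\qquad \eta=\frac{\xi c}{4\ell_*}\le\frac{\xi}{48},\qquad \delta=\frac{\sigma\eta}{2m}.
\]

\emph{The instance.} A background flow of rate $c_x-\tilde c$ uses the route $(x)$. The overlay has a source $s=v_0$, a destination $d=v_m$, and relays $y,v_1,\dots,v_{m-1}$. Its ports are as follows.
\begin{itemize}
\item The \emph{main port} at $s$ has capacity $2c/\eta$. Its tunnel X follows $(u,x)$ to $d$, and its tunnel Y follows $(u)$ to $y$.
\item A direct link of capacity $c-\tilde c/2$ joins $y$ to $d$.
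\item For $1\le j\le m$, a \emph{side port} at $v_{j-1}$ has capacity $\sigma$ and one tunnel, which follows $(x)$ to $v_j$.
\end{itemize}
It is feasible to send $\tilde c/2$ on X, $c-\tilde c/2$ on Y, and $\sigma$ through the chain of side ports. All traffic from $s$ crosses either $u$ or the first side port. Hence $\lambda^*=c+\sigma$.

\emph{Conditions (H1) and (H2).} Let $\Delta=f_x(q_x)-g(Q_y)$. This is the weight of Y minus the weight of X, so (H1) holds. In the slot after an X-pure slot, $q_x$ increases by at least $c-\tilde c\ge c/3$, and $y$ receives nothing. In the slot after a Y-pure slot, $Q_y$ increases by at least $\tilde c/2$, and $x$ is offered at most $c_x-\tilde c+m\sigma<c_x$. Thus (H2) holds, and we can take $\beta=1/3$ in Lemma~\ref{lem:burst}.

\emph{Consequences of a small backlog.} Suppose that $M(T)=o(T)$ along some sequence of horizons. We omit $o(T)$ terms from the counts below. At least $(\lambda^*-\delta)T$ units are delivered, and at most $cT$ of them pass through $u$. So every side port carries at least $(\sigma-\delta)T$ units. It can therefore be silent in at most
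\begin{equation}\label{eq:silent}
\delta T/\sigma=\eta T/(2m)
\end{equation}
slots. Similarly, tunnel X carries at least $(\tilde c/2-\delta)T\ge\xi cT$ units.

Call the main port \emph{active} when it makes a request. Since $u$ is offered at most $cT$ units, at most $\eta T/2$ requests are met in full. If a request in slot $t$ is not met in full, then $Q_s(t+1)=0$ by \eqref{eq:node}. The first side port is then silent in slot $t+1$. By \eqref{eq:silent}, the main port is active in at most $\eta T$ slots.

\emph{The contradiction.} All hypotheses of Lemma~\ref{lem:burst} now hold. By \eqref{eq:burst} and \eqref{eq:m}, there are at least $\xi T/4$ times at which
\[
f_u(q_u)\le(m-1)f_x(q_x).
\]
The main port is inactive at all but $\eta T$ of them. Tunnel X then has nonpositive weight, so
\[
g(Q_s)\le f_u(q_u)+f_x(q_x)\le mf_x(q_x).
\]
The weights of the $m$ side tunnels telescope to $g(Q_s)-mf_x(q_x)\le0$, so some side port is silent. Summing \eqref{eq:silent} over the side ports gives $\xi/4-\eta\le\eta/2$. This contradicts $\eta\le\xi/48$.
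\end{proof}

The theorem applies to Poisson arrivals, and also to arrivals chosen by a rate controller. Its proof is quantitative. For unit capacities and linear prices $f_e(z)=w_ez$, one may take
\[
m=1+\lceil864\,w_u/w_x\rceil,\qquad \delta=1/(1728m^2).
\]
To lose at most $\epsilon$ in every instance, linear prices must therefore satisfy $w_x/w_u=O(\sqrt\epsilon)$ at every turn, as $\epsilon\to0$.

\subsection{The characterization}

Call a family of link prices \emph{valid} for an underlay if there is a node price $g$ for which Algorithm~\ref{alg} is stable in every instance on that underlay, for all arrivals with admissible mean.

\begin{theorem}\label{thm:main}
On any FIFO underlay, a regular family of link prices is valid if and only if it is graded. A valid regular family exists if and only if the underlay is feed-forward.
\end{theorem}

\begin{proof}
If the family is graded, let $f_e$ be a member of slowest growth and apply Theorem~\ref{thm:suff}(a) with $g=\sqrt{f_e}$. If it is not graded, then $f_x/f_u$ has a positive, possibly infinite, limit at some turn $(u,x)$. By Theorem~\ref{thm:nec}, i.i.d.\ arrivals of the admissible rate $\lambda^*-\delta$ then give $M(t)\to\infty$ almost surely, whatever $g$ is.

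A feed-forward underlay has the graded family \eqref{eq:phi}. Around a cycle of turns, the ratios $f_{e'}/f_e$ have product $1$, so they cannot all tend to $0$.
\end{proof}

\section{Unknown Link Identities}

Grading a FIFO underlay requires a level for each link. One might hope to avoid this by using an exponential price, by discounting links according to their position in the tunnel, or by giving up additivity.

Call a weight rule \emph{label-free} if the weight of a tunnel is a fixed function of the backlogs at its two ends and the ordered list of its link backlogs. Write $\Phi(Q;q_1,q_2)$ for the weight of a two-link tunnel to the destination from a node with backlog $Q$. Call the rule \emph{monotone} if $\Phi$ is nonincreasing in $q_1$, strictly decreasing in $q_2$, and nonpositive when $Q=0$.

\begin{theorem}\label{thm:label}
There are a single-commodity instance on an acyclic FIFO underlay, without background traffic, and an admissible rate $\lambda$ with the following property. Run Algorithm~\ref{alg} from the empty network with any monotone label-free rule, breaking ties in the same way at symmetric ports. Then $\liminf_T M(T)/T>0$ for every arrival sequence of long-run rate $\lambda$.
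\end{theorem}

\begin{proof}
Let $h=14400$, $\sigma=0.01$ and $\eta=1/144$. Links $u_1,\dots,u_h$ of capacity $1/h$ feed two parallel links $x,y$ of capacity $0.99$. These feed a link $w$ of capacity $2$, which never has a backlog. The source $s$ has $h$ main ports of capacity $2/(\eta h)$, and port $i$ has the tunnels $(u_i,x)$ and $(u_i,y)$. It also has two side ports of capacity $\sigma$, with tunnels $(x,w)$ and $(y,w)$. All tunnels end at the destination. The maximum rate is $1+2\sigma$, and we take $\lambda=1+2\sigma-\sigma\eta/2$.

By symmetry the links $u_i$ act as one FIFO link of capacity $c=1$, with backlog $q_u=hq_{u_1}$. Let the types X and Y record the second link. Conditions (H1) and (H2) hold with $\Delta=q_x-q_y$, and we may take $\beta=0.01$.

Suppose that $M(T)=o(T)$ along a sequence, and again omit $o(T)$ terms. As in the proof of Theorem~\ref{thm:nec}, the side ports have at most $\eta T/2$ silent slots in total, and the main ports are active in at most $\eta T$ slots. Along a subsequence one type, say X, has at least $T/3$ units. Lemma~\ref{lem:burst} with $\xi=1/3$ and $\ell_*=12$ gives $T/12$ times $t$ at which slot $t-2$ is X-pure and
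\[
q_x(t)\ge q_u(t)/14400=q_{u_1}(t).
\]

The backlog $q_y$ rises by at most $0.02$ per slot. If slot $t-2$ is X-pure and $q_y(t)>0$, then $q_y$ fell by at least $0.98$ in slot $t-1$. Hence $q_y(t)=0$ at all but $T/49$ of our times. If the main ports are also inactive, then
\[
\Phi(Q_s;q_x,0)\le\Phi(Q_s;q_{u_1},q_y)\le0,
\]
so the side port of $(x,w)$ is silent. This happens in at least $(1/12-1/49-\eta)T>\eta T/2$ slots, a contradiction.
\end{proof}

\section{Conclusion}

For FIFO underlays and regular price families, physical queues can replace the dual variables of OORP exactly when the prices are graded, and this is possible exactly when the underlay is feed-forward. Ungraded queue lengths can fail at arbitrarily small load. Priority by hop count, with one reported backlog per level, removes the restriction on the topology.

The losses in Theorems~\ref{thm:nec} and~\ref{thm:label} are small, and we have not optimized the constants. We have also not settled whether link-dependent prices outside the regular class can be valid on a FIFO underlay with cyclic dependencies.

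\appendix[Proof of Theorem \ref{thm:suff}]

Below, $C$ and $C_\eta$ denote finite constants that do not depend on time and may change from line to line.

\subsection{Two estimates}

Let $f$ be a regularly varying price function. For fixed $a\ge1$ we have $f(az)\le C(1+f(z))$. Hence $f$ grows at most polynomially, and $f(\sum_iz_i)\le C(1+\sum_if(z_i))$ for sums with a fixed number of terms. Also, for every $\eta>0$ and all $z,z'\ge0$,
\begin{equation}\label{eq:rv}
|f(z')-f(z)|\le\eta f(z)+C_\eta\big(1+f(|z'-z|)\big).
\end{equation}
To see this, it suffices by monotonicity to treat $z'=z+r$ with $r\ge0$. Choose $\theta>0$ with $(1+\theta)^\alpha<1+\eta$. If $r\le\theta z$, then $f(z')\le(1+\eta)f(z)+C_\eta$. Otherwise $f(z')\le f((1+1/\theta)r)\le C_\eta(1+f(r))$.

We treat cases (a) and (b) together. A \emph{link queue} is $q_e$ in case (a) and $q_{e,p}$ in case (b). A \emph{node queue} is $Q_i^k$, where $i$ is not the destination of $k$ but can reach it. Index all these queues by $j$, with backlogs $q_j$ and price functions $f_j$. Put
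\[
P_j=f_j(q_j),\qquad \Pi=\sum_jP_j .
\]
A link queue $j$ counts the traffic of a set $S_j$ of routes. That traffic is served before all other traffic at its link, whose capacity we denote by $c_j$. A tunnel is charged $P_j$ exactly when its route belongs to $S_j$.

Let $H_j(t)$ be the traffic injected before slot $t$ that will enter queue $j$ along its present tunnel or background route, and has not yet done so. Some of it was served, or sent on a direct link, in slot $t-1$. That part is bounded by the sum of all capacities. The rest waits at upstream links, where it is counted in queues $j'$ with $f_j=o(f_{j'})$. For node queues, this is the assumption on $g$. For link queues it follows from grading in case (a), and from the increase of levels along a route in case (b). Therefore
\[
H_j\le C+\sum_{j':\,f_j=o(f_{j'})}q_{j'} ,
\]
and for every $\eta>0$,
\begin{equation}\label{eq:flight}
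f_j(H_j)\le\eta\Pi+C_\eta .
\end{equation}

\subsection{Drift}

Let $Z_j=q_j+H_j$ and define
\[
L(t)=\sum_j\int_0^{Z_j(t)}f_j(z)\,dz .
\]
The increment $d_j=Z_j(t+1)-Z_j(t)$ equals the traffic newly committed to queue $j$ in slot $t$, including external arrivals, minus the departures from $j$. Thus an injection changes every affected $Z_j$ at once, as the dual update requires. Both $|d_j|$ and $|q_j(t+1)-q_j(t)|$ are at most $B(t)=C(1+\sum_{i,k}A_i^k(t))$.

By convexity,
\begin{align*}
L(t+1)-L(t)&\le\sum_jd_jf_j(Z_j+d_j)\\
&\le\sum_jd_jP_j+B(t)\sum_j|f_j(Z_j+d_j)-P_j| .
\end{align*}
Apply \eqref{eq:rv} with $|Z_j+d_j-q_j|\le H_j+B(t)$, and then \eqref{eq:flight} with a sufficiently small parameter. The variable $B(t)$ is independent of $\Pi(t)$ and has finite moments of all orders. So for every $\eta>0$,
\begin{equation}\label{eq:drift1}
\mathbb E[L(t+1)-L(t)]\le\mathbb E\sum_jd_jP_j+\eta\,\mathbb E\Pi+C_\eta .
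\end{equation}

Let $\mu_l^k$ be the requests, and let $b_j$ be the background rate on the routes of $S_j$. Injections never exceed requests. A node queue meets all its requests unless its backlog is below a constant. A link queue serves $c_j$ unless $q_j<c_j$. In these exceptional cases the price of the queue is bounded. Collecting the coefficient of each $\mu_l^k$ gives
\begin{align}
\sum_jd_jP_j\le C&+\sum_{j\text{ link}}P_j(b_j-c_j)+\sum_{i,k}g(Q_i^k)A_i^k\nonumber\\
&-\sum_{l,k}\mu_l^kW_l^k .\label{eq:drift2}
\end{align}

Since $\lambda$ is admissible, it has a flow that leaves positive slack at every port and link. Add a small flow from each node queue to its destination. This gives a flow $\nu_l^k$ and an $\epsilon>0$ such that all port constraints hold, every link has slack at least $\epsilon$, and every node queue has net outflow at least $\lambda_i^k+\epsilon$.

Let $\hat W$ be the weights computed from the readings. Each reading differs from the current backlog by at most $\sum_{s=t-\mathcal T}^{t-1}B(s)$. By \eqref{eq:rv},
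\[
\mathbb E|\hat W_l^k-W_l^k|\le\eta\,\mathbb E\Pi+C_\eta
\]
for every $\eta>0$. Algorithm~\ref{alg} maximizes $\sum\mu_l^k\hat W_l^k$ subject to the port constraints. We may therefore replace $\mu$ by $\nu$ in \eqref{eq:drift2}, at the cost of an error of the same form. After taking expectations, every $P_j$ then has coefficient at most $-\epsilon$. Choosing $\eta$ small in all these estimates yields
\begin{equation}\label{eq:drift3}
\mathbb E[L(t+1)-L(t)]\le C-\frac\epsilon2\,\mathbb E\Pi(t).
\end{equation}
Summing over $t$ shows that the time averages of $\mathbb E\Pi(t)$ are bounded. The prices are unbounded and $M\le C+\sum_jq_j$, so Markov's inequality gives stability. If $g(z)\ge z$, then $M\le C(1+\Pi)$, which gives strong stability. \hfill$\square$

\subsection{Rate control}

Let $U_k$ be continuous and concave on $[0,A_{\max}]$, and let $V>0$. Suppose that the source of commodity $k$, with backlog $Q^k$, admits the amount $A_k(t)\in[0,A_{\max}]$ that maximizes $VU_k(a)-g(Q^k)a$. For any admissible $\lambda$ with entries at most $A_{\max}$,
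\[
g(Q^k)A_k\le g(Q^k)\lambda_k+V\big(U_k(A_k)-U_k(\lambda_k)\big).
\]
Now $B(t)$ is bounded, so the argument above applies. It adds $V\sum_k\mathbb E[U_k(A_k)-U_k(\lambda_k)]$ to the right side of \eqref{eq:drift3}, with $C$ independent of $V$. The network is therefore stable, and its long-run average expected utility is at least $\sum_kU_k(\lambda_k)-C/V$. Admissible vectors are dense in $\Lambda$, so the utility approaches the optimum as $V\to\infty$.

\end{document}
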